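# THE ASYMPTOTICALLY OPTIMAL SHAPE OF CONFIDENCE BANDS FOR A SMOOTHED DENSITY

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We determine, to first order, the narrowest simultaneous confidence band for the mean of a kernel density estimator, as a function of how far from each point the band may consult the data. Coverage is required uniformly over densities bounded away from zero and infinity. The edges are assessed at a smooth positive density, outside a set of vanishing measure. The kernel is Lipschitz and compactly supported, and the bandwidth has any order from $n^{-1}\log n$ to $n^{-1/5}$. Among bands that use only nearby data, empirical likelihood with Hall and Owen's modification for bounded variables is optimal at both edges, even when those edges are far from symmetric. Among bands of longer reach it is not, and the optimal edges come from fractional powers of empirical likelihood weights. At conventional bandwidths the possible saving has a closed form with a phase transition. As the data in each kernel window become sparse, the advantage of unrestricted bands grows without bound.

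**KEY WORDS.** Confidence bands, empirical likelihood, large deviations, lower bound, nonparametric density estimation, sparse mixture.

**SHORT TITLE.** Optimal shape of bands.

## 1. INTRODUCTION

Hall and Owen (1989) separated the construction of a confidence band into two tasks, choosing a shape and choosing a level. They assigned the first to empirical likelihood, and proved that the resulting bands can be calibrated to cover the mean of a kernel estimator. Their theory does not say whether the shape is a good one. We ask how far the two edges of their band can be moved inwards without loss of coverage.

Two features of their method govern the answer. The first is that it is local: once the contour is fixed, the band at $x$ depends only on observations in the kernel window at $x$. We say that a band has *reach* $\kappa$ if it uses observations within about $h^{1-\kappa}$ of $x$, where $h$ is the bandwidth. Empirical likelihood has reach 0, and an unrestricted band has reach 1. The second feature is asymmetry. When $nh$ is much larger than $\log n$ this is a second-order effect, and the band resembles that of Bickel and Rosenblatt (1973). When $nh$ is of order $\log n$ it is a first-order effect, so a first-order lower bound can decide whether the shape is right.

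For each reach we obtain a lower bound for each edge, and a band that attains both bounds. The bounds apply to bands whose coverage is uniform over densities bounded away from zero and infinity. They describe the edges at all but a vanishing proportion of points, when the true density is smooth and positive. At reach 0 the optimal band is the empirical likelihood band. At reach $\kappa$ it is the population version of the following recipe. Take the weights $np_i$ lying inside the empirical likelihood contour $2(\gamma-\kappa)\log h^{-1}$, raise them to the power $1/\gamma$, and form the envelope of the reweighted estimators over $1\le\gamma\le2$.

Section 2 gives the lower bound and the optimality of empirical likelihood among local bands. Section 3 constructs optimal bands of positive reach. Section 4 evaluates the bound in two limiting cases, Section 5 discusses its scope, and Section 6 contains the proofs.

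Lower bounds on the order of the width go back to Hall and Titterington (1988) and Low (1997). In Gaussian models, Genovese and Wasserman (2008) bounded the maximal width up to a constant, and Dümbgen (2003) found explicit constants for maximal deviations under shape restrictions. Montiel Olea and Plagborg-Møller (2019) established optimality of the usual band within restricted families. Su (2026) found the minimax excess width over a Gaussian benchmark for many means. We know of no earlier result that gives the optimal edges of a band outside the Gaussian regime, or their dependence on reach.

Several of our tools come from elsewhere. The case of reach 0 is a counterpart for bands of the large deviation optimality of likelihood methods, due to Hoeffding (1965), Kitamura (2001) and Van Parys, Mohajerin Esfahani and Kuhn (2021). The sparse priors, Hellinger calculations and counting tests used for positive reach derive from work on mixture detection by Ingster (1997), Donoho and Jin (2004), Cai and Wu (2014) and Arias-Castro and Wang (2015). The idea of making a confidence set small at a favoured parameter value is that of Pratt (1961) and Brown, Casella and Hwang (1995).

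## 2. METHODOLOGY

### 2.1. Honesty and reach

Let $X_1,\dots,X_n$ be independent with distribution $F$. Put
$$K_i=h^{-1}K\{(x-X_i)/h\},\qquad \hat f(x)=n^{-1}\sum K_i,\qquad \mu(x)=E\hat f(x).$$
Write $H=\log h^{-1}$, $t_n=H/(nh)$ and $k_j=\int K^j$. We assume throughout that $K$ is a symmetric probability density, supported in $[-1,1]$ and Lipschitz on the real line with constant $C_K$, and that
$$h=O(n^{-c_0})\ \text{ for some }c_0>0,\qquad nh/H\to\tau\in(0,\infty]. \tag{2.1}$$
Bands are assessed at a fixed density $f_0$, continuous and positive on a neighbourhood of $[0,1]$. A subscript 0 on $\mu$, $E$ or $\mathrm{pr}$ refers to this density.

A *band* is a pair of jointly measurable random functions $f_-,f_+$ on $[0,1]$, possibly infinite. It *covers* if $f_-\le\mu\le f_+$ on all of $[0,1]$. Let $\mathcal D_M$ be the class of densities lying between $M^{-1}$ and $M$ on $[-M^{-1},1+M^{-1}]$. A band is *honest at level* $\alpha\in(0,1]$ if
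$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal D_M}\mathrm{pr}_f(\text{the band covers})\ge\alpha\quad\text{for every }M\ge2.$$
No smoothness is imposed on $\mathcal D_M$, since the target $\mu$ has already been smoothed.

For $0\le\kappa<1$, a band has *reach* $\kappa$ if $f_\pm(x)$ depend on the sample only through $\{(i,X_i):|X_i-x|\le a_n\}$, where $a_n\le h^{1-\kappa-o(1)}$. Every band has reach 1. A band may also use an independent randomizing variable, common to all $x$. Its *margins* are
$$D^\pm(x)=\pm\{f_\pm(x)-\mu_0(x)\}.$$

### 2.2. The lower bound

For a positive function $r$ on $[-1,1]$, define
$$\phi_\gamma(r)=r^\gamma-1-\gamma\log r,\qquad J_\gamma(r)=\int_{-1}^1\phi_\gamma\{r(u)\}\,du=J_1(r^\gamma).$$
If weights $p_i$ sum to one then $-\sum\log(np_i)=\sum\phi_1(np_i)$. Thus $J_1$ is a population form of the empirical loglikelihood ratio. For $t>0$ put
$$e_\kappa^\pm(t)=\sup\Big\{\pm\int K(r-1):\ J_\gamma(r)\le(\gamma-\kappa)t\ \text{ for some }\gamma\in[1,2]\Big\}, \tag{2.2}$$
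and let
$$t(x)=t_n/f_0(x),\qquad w_\kappa^\pm(x)=f_0(x)\,e_\kappa^\pm\{t(x)\}.$$
Both $w_\kappa^+$ and $w_\kappa^-$ are of exact order $t_n^{1/2}$.

Formula (2.2) may be understood informally as follows. Multiply $f_0$ by a bump of shape $r$ in a small proportion $\pi$ of the $h^{-1}$ or so kernel windows. A bump leaves no trace in the data with probability about $\exp\{-nhf_0J_1(r)\}$. If $\pi$ is a little larger than $h\exp\{nhf_0J_1(r)\}$, some bumps will be invisible. The band must allow for these unless the other bumps give warning. A band of reach $\kappa$ inspects about $h^{-\kappa}$ windows. It gets no warning if $h^{-\kappa}E_0(\pi L)^\gamma\to0$ for some $\gamma\in[1,2]$, where $L$ is the likelihood ratio for one bump. This is the constraint in (2.2).

**THEOREM 2.1.** *Assume the conditions of Section 2.1, and let a band be honest at level $\alpha$ and have reach $\kappa\in[0,1]$. For $0<\eta<1$ let $\mathcal S$ be the set of $x\in[0,1]$ at which $D^+<(1-\eta)w^+_\kappa$ or $D^-<(1-\eta)w^-_\kappa$. Then its Lebesgue measure satisfies*
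$$\liminf_{n\to\infty}\mathrm{pr}_0(|\mathcal S|\le\eta)\ge\alpha .$$

The band in this theorem may be designed with knowledge of $f_0$.

### 2.3. Empirical likelihood

We use the version of empirical likelihood in Section 4.1 of Hall and Owen (1989), which maximizes over all distributions on $[0,K_*/h]$, where $K_*=\sup K$. By the duality formula of Honda and Takemura (2010), its loglikelihood ratio at $m\in(0,K_*/h)$ is
$$l(m)(x)=2\max_\beta\sum_{i=1}^n\log\{1+\beta h(K_i-m)\},\qquad -(K_*-hm)^{-1}\le\beta\le(hm)^{-1}. \tag{2.3}$$
Let $\mathcal F(c)$ be the band formed by the intervals $\{m:l(m)(x)\le c\}$. For nonrandom $c$ it has reach 0.

**THEOREM 2.2.** *Assume the conditions of Section 2.1, and let $c=2(1+\epsilon_n)H$ with $\epsilon_n\to0$. Under $f_0$, the margins of $\mathcal F(c)$ satisfy*
$$D^\pm(x)/w_0^\pm(x)\to1\quad\text{in probability, for each }x\in[0,1],$$
*and its maximal width is $O_p(t_n^{1/2})$. If $\epsilon_n$ decreases to zero sufficiently slowly then $\mathcal F(c)$ is honest at level 1.*

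Hence no honest local band improves to first order on either edge, in the sense of Theorem 2.1. The modification for bounded variables is essential when $\tau<\infty$. Where the density is small enough, some kernel windows will be empty, and there the unmodified band collapses to zero.

## 3. BANDS OF POSITIVE REACH

Let $0<\kappa\le1$. We divide $[0,1]$ into blocks, and test a pilot estimate on each block. If a block passes, we report a short interval at those points where the data agree closely with the pilot. At all other points, including any incomplete final block, we report the whole line. The result is meant to be intersected with $\mathcal F(c)$.

The pilot uses the first $n_0=\lceil n/\log H\rceil$ observations. Put $n_1=n-2n_0$, draw an independent Poisson variable $N$ with mean $n_1$, and call the next $N$ observations the *main sample*. If $N>n-n_0$, report the whole line. This event has probability $O(h^2)$ whatever $F$ may be, so we may treat the main sample as a Poisson process with intensity $n_1F$.

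### 3.1. The case $\tau<\infty$

Fix $\eta\in(0,\kappa)$ and positive integers $q$ and $M$, and put $\epsilon=\eta/8$. Choose $r_0\in(0,1/5]$ such that $\phi_1(r_0)$ and $\phi_1(1/r_0)$ are at least $3M$, and put $M_1=M/r_0^2$.

Divide $[0,1]$ into bins of length $h/q$, and let $s=\lceil h^{-\kappa/2}/H\rceil$. Group the bins into *stretches* of $s$ bins, and the stretches into *blocks* of $s$ stretches. Let $W_i$ be the main sample count in bin $i$. Its pilot mean $\nu_i$ is $n_1/(n_0s)$ times the pilot count in the stretch containing that bin.

*Window* $j$ consists of bins $j-q,\dots,j+q$, and is used only if these lie in one stretch. For a vector $y=(y_{-q},\dots,y_q)$ of nonnegative integers, put
$$P_j(y)=\prod_i\frac{e^{-\nu_j}\nu_j^{y_i}}{y_i!},\qquad Y_j(y)=P_j(y)^{-1/2}\,I(W_{j+i}=y_i\text{ for all }i),$$
$$A_j(y)=P_j(y)^{1/2}\Big\{1+\sum_i(y_i/\nu_j-1)(W_{j+i}-\nu_j)\Big\}.$$
A block *passes* if the following hold, with $i$ and $j$ ranging over its bins and windows:

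1. $H/M\le\nu_i\le MH$ and $W_i\le M_1H$ for all $i$;
2. $\sum_i\{(W_i-\nu_i)^2-W_i\}\le sh^{-\epsilon}$;
3. $\sum_j\{Y_j(y)-A_j(y)\}\le sh^{-\epsilon}$ for every $y$ with entries at most $M_1H$.

The third test looks for a pattern of counts that occurs too often. The linear term in $A_j$ removes the first-order effect of error in the pilot.

Call window $j$ *quiet* if $|W_{j+i}-\nu_j|\le H^{2/3}$ for all $|i|\le q$. If it is quiet and its block passes, then for $x$ in bin $j$ we report
$$f_\pm(x)=g\big\{1\pm e^\pm_{\kappa-\eta}(\hat t)\pm6C_K(1+\hat t)/q\big\},\qquad g=\frac{q\nu_j}{n_1h},\quad \hat t=\frac{H}{q\nu_j}. \tag{3.1}$$

### 3.2. The case $\tau=\infty$

Here a test based on maxima suffices. Define
$$\rho=\rho(\kappa)=\max_{1\le\gamma\le2}\frac{(\gamma-\kappa)^{1/2}}{\gamma}=\begin{cases}(1-\kappa)^{1/2},&0\le\kappa\le\frac12,\\ (4\kappa)^{-1/2},&\frac12\le\kappa\le1.\end{cases} \tag{3.2}$$
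Fix $\eta\in(0,1)$ and an integer $M\ge1$, and take $\epsilon>0$ sufficiently small in terms of $\eta$ and $\kappa$. Let $x_j=jh/H$, and let a block consist of $\lceil h^{-\kappa}\rceil$ consecutive points $x_j$.

Let $g$ be the kernel estimate from the pilot sample with bandwidth $h(\log H)^2$, and let $v_j$ be $g(x_j)$ truncated to $[M^{-1},M]$. With sums over the main sample, put $\tilde f=n_1^{-1}\sum K_i$ and
$$\omega_j=\Big(\frac{2Hk_2v_j}{n_1h}\Big)^{1/2},\qquad Z_j=\frac{\tilde f(x_j)-g(x_j)}{\omega_j},\qquad \hat\sigma_j^2=\frac{\sum_iK\{(x_j-X_i)/h\}^2}{n_1hk_2v_j}.$$
A block passes if the following hold at each of its points:

1. at most $5Mn_1h$ main sample observations lie within $2h$ of $x_j$;
2. $|\hat\sigma_j^2-1|\le\epsilon$;
3. $|Z_j|\le\kappa^{1/2}+\epsilon$.

Call $x_j$ quiet if $|Z_j|\le\epsilon$. If it is quiet and its block passes, then for $x_j\le x<x_{j+1}$ we report
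$$f_\pm(x)=\tilde f(x)\pm(\rho+2\eta)\omega_j. \tag{3.3}$$

### 3.3. Optimality

In either case, restrict $\eta$ to rational values and enumerate the resulting bands. Let $\mathcal R$ be the intersection of the first $m_n$ of them, where $m_n\to\infty$ sufficiently slowly. This band does not depend on $f_0$.

**THEOREM 3.1.** *Assume the conditions of Section 2.1, and let $0<\kappa\le1$. Then $\mathcal R$ has reach $\kappa$, and its coverage probability tends to one uniformly over all distributions $F$.*

*Suppose also that either (a) $\tau<\infty$ and $f_0$ is Lipschitz near $[0,1]$, or (b) $\tau=\infty$, $nh^5=O(1)$ and $f_0$ has a bounded second derivative near $[0,1]$. Then under $f_0$, for each $\zeta>0$, the margins of $\mathcal R$ satisfy*
$$D^\pm(x)\le(1+\zeta)\,w_\kappa^\pm(x)$$
*outside a set of measure $o_p(1)$.*

Under these conditions, take the honest band $\mathcal F(c)$ of Theorem 2.2. The three theorems together show that $\mathcal F(c)\cap\mathcal R$ is honest at level 1, has reach $\kappa$, and has area
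$$\{1+o_p(1)\}\int_0^1(w_\kappa^++w_\kappa^-),$$
which is the smallest possible. Intersecting any other band with $\mathcal R$, such as a bootstrap-calibrated one, leaves its limiting coverage unchanged.

## 4. EXAMPLES

### 4.1. Many observations in each window

Put $\gamma_\kappa=\max(1,2\kappa)$ and $\chi(\kappa)=(3-\gamma_\kappa)\rho(\kappa)^2/3$. We show in Section 6.1 that as $t\to0$,
$$e^\pm_\kappa(t)=\rho(\kappa)(2k_2t)^{1/2}\pm\chi(\kappa)(k_3/k_2)\,t+o(t). \tag{4.1}$$
At conventional bandwidths such as $h=n^{-1/5}$, the optimal width is therefore $\rho(\kappa)$ times the empirical likelihood width. The second term in (4.1) describes the asymmetry when $\tau$ is large but finite.

| Reach $\kappa$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| Exponent $\gamma_\kappa$ | 1 | 1 | 1 | 3/2 | 2 |
| Relative width $\rho$ | 1 | .866 | .707 | .577 | .500 |
| Asymmetry $\chi$ | 2/3 | 1/2 | 1/3 | 1/6 | 1/12 |

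An empirical likelihood contour with relative width $\rho$ has asymmetry $2\rho^2/3$. Up to $\kappa=\frac12$ this equals $\chi(\kappa)$. Beyond that point the optimal band is less skewed than the contour of the same width.

### 4.2. Few observations in each window

At the other extreme, $e_\kappa^-(t)\le1$ for every $t$, while
$$e_\kappa^+(t)/t\to(1-\kappa)K_*\qquad\text{as }t\to\infty. \tag{4.2}$$
So if we let $n\to\infty$ and then $\tau\to0$, the ratio of the optimal area to the empirical likelihood area tends to $1-\kappa$. For unrestricted bands it tends to zero. No constant therefore bounds the inefficiency of empirical likelihood, although it remains optimal among local bands.

## 5. CONCLUSIONS

Among honest local bands for a smoothed density, empirical likelihood chooses the right shape to first order, including its asymmetry. Any first-order improvement must draw on distant observations, and (2.2) gives the exact amount available at each distance.

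These results are asymptotic. They describe the edges at most points, and hence the area, but not the optimal maximal width. The band $\mathcal R$ serves to show that the bound is sharp, and we make no claim for its behaviour in moderate samples. We have not treated regression, kernels of unbounded support, or the bias correction needed to pass from $\mu$ to the density itself.

## 6. PROOFS

### 6.1. Properties of $e_\kappa^\pm$

The function $\phi_\gamma(r)$ is convex in $r$, vanishes at $r=1$, and increases with $\gamma$. Also
$$\phi_\gamma\ge\gamma\phi_1,\qquad r\le2\phi_\gamma(r)+2. \tag{6.1}$$
Hence $0<e^\pm_\kappa(t)<\infty$, and only $\gamma=1$ need be considered when $\kappa=0$. Replacing $r$ by $1+\theta(r-1)$ gives
$$\theta e_\kappa^\pm(t)\le e_\kappa^\pm(\theta t)\le e_\kappa^\pm(t),\qquad 0<\theta<1.$$
In particular $e^\pm_\kappa$ is continuous.

For small $\lambda$, let $r_\lambda$ solve $\phi_\gamma'(r_\lambda)=\gamma^2\lambda K$. By convexity,
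$$J_\gamma(r)-J_\gamma(r_\lambda)\ge\gamma^2\lambda\int K(r-r_\lambda),$$
so $r_\lambda$ is extremal for its own value of $J_\gamma$. Taylor expansion gives, uniformly in $\gamma$,
$$\int K(r_\lambda-1)=\lambda k_2+\tfrac12(3-\gamma)\lambda^2k_3+O(\lambda^3),$$
$$\gamma^{-2}J_\gamma(r_\lambda)=\tfrac12\lambda^2k_2+\tfrac13(3-\gamma)\lambda^3k_3+O(\lambda^4).$$
Set $J_\gamma(r_\lambda)=(\gamma-\kappa)t$, eliminate $\lambda$, and maximize over $\gamma$. This yields (4.1), because $\gamma_\kappa$ is the unique maximizer in (3.2).

By treating the cases $\gamma-\kappa\ge\eta^{1/2}$ and $\gamma-\kappa<\eta^{1/2}$ separately we obtain
$$e^\pm_\kappa(t)\le e^\pm_{\kappa-\eta}(t)\le\max\{(1+\eta^{1/2})e^\pm_\kappa(t),\ e_0^\pm(2\eta^{1/2}t)\}. \tag{6.2}$$
Thus $e^\pm_{\kappa-\eta}\to e^\pm_\kappa$ as $\eta\downarrow0$, uniformly on compact subsets of $(0,\infty)$.

For the lower bound in (4.2), take $\gamma=1$ and let $r-1$ be a narrow spike of mass $(1-\kappa)t$ at a maximum of $K$. For the upper bound, fix $a>0$ and use $\int Kr\le K_*\int r$. If $\gamma\ge1+a$ then $\int r=o(t)$, since $\phi_{1+a}$ grows faster than linearly. If $\gamma<1+a$ then $J_1(r)\le(1-\kappa+a)t$, and $r\le(1+a)\phi_1(r)+C_a$. Now let $a\to0$.

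### 6.2. Proof of Theorem 2.1

*Step 1: the bumps.* There are constants $C,\delta>0$ such that, for large $n$, we can assign measurably to each $z=(x,\pm)$ a pair $(r,\gamma)$ satisfying
$$J_\gamma(r)\le(\gamma-\kappa-5\delta)t(x),\quad \pm\int K(r-1)\ge(1-\tfrac12\eta)e^\pm_\kappa\{t(x)\},\quad |\log r|\le Ct_n^{1/2}. \tag{6.3}$$
If $\tau=\infty$, take $\gamma=\gamma_\kappa$ and $r=1\pm(1-\eta/4)\rho\{2t(x)/k_2\}^{1/2}K$, and use (4.1).

If $\tau<\infty$, then $t(x)$ stays in a compact subset of $(0,\infty)$. For each $t$ in that set take a nearly extremal pair, truncate $r$ away from zero and infinity, and shrink $r-1$ slightly. The first two inequalities then hold strictly for some $\delta$, and hence hold on a neighbourhood of $t$. Finitely many pairs suffice. When $\kappa<1$ we also require $\delta<1-\kappa$.

Divide $[0,1]$ into $B=\lceil h^{\kappa+\delta-1}\rceil$ equal blocks. If $\kappa=1$ then $B=1$. Otherwise $B\to\infty$ and $Ba_n\to0$. Divide each block into cells of length between $Hh$ and $2Hh$. A block has at most $h^{-\kappa-\delta}$ cells.

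Call $z=(x,\pm)$ *interior* if $x$ is further than $h$ from the ends of its cell. For such $z$, extend $r$ by 1 outside $[-1,1]$. Put $R_z(y)=c_zr\{(x-y)/h\}$ on the cell and $R_z=1$ elsewhere, where $c_z$ makes $R_zf_0$ and $f_0$ give the cell equal mass. Then $c_z=1+O(t_n^{1/2}/H)$. Since $nht_n=H$, we have uniformly in $z$, for large $n$,
$$n\int\phi_\gamma(R_z)f_0=nhf_0(x)J_\gamma(r)+o(H)\le(\gamma-\kappa-4\delta)H,$$
$$n\int(\log R_z)^2f_0=O(H).$$
Multiplying $f_0$ by $R_z$ changes $\mu(x)$ by $f_0(x)\int K(r-1)+o(t_n^{1/2})$. This exceeds $(1-\eta)w^\pm_\kappa(x)$ in the direction indicated by $z$, whatever is done in other cells.

Put
$$L_z=\prod_iR_z(X_i),\qquad \pi_z=h^{1-\delta}\exp(-E_0\log L_z).$$
Since $E_0L_z^\gamma\le\exp\{n\int(R_z^\gamma-1)f_0\}$, we obtain
$$\pi_z^\gamma\le E_0(\pi_zL_z)^\gamma\le h^{\gamma(1-\delta)}\exp\Big\{n\int\phi_\gamma(R_z)f_0\Big\}\le h^{\kappa+2\delta}. \tag{6.4}$$

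*Step 2: the prior.* Independently for each cell $j$, draw $z$ from the uniform distribution $U_j$ on its interior pairs. Then, with probability $\pi_z$, plant a bump at $z$ by multiplying the density by $R_z$. All the resulting densities lie in one class $\mathcal D_M$. The likelihood ratio of the mixture is $\prod_b\Lambda_b$, where for block $b$,
$$\Lambda_b=\prod_{j\in b}(1+V_j),\qquad V_j=\int\pi_z(L_z-1)\,dU_j(z).$$

Let $\mathcal N$ be generated by the randomizing variable and the cell membership of every observation. Under $f_0$ and given $\mathcal N$, the data in different cells are independent, and $E_0(L_z\mid\mathcal N)=1$.

The function $\psi(v)=\{(1+v)^{1/2}-1\}^2$ is convex, and is at most $|v|^\gamma$ for each $\gamma\in[1,2]$. Jensen's inequality and (6.4) therefore give $E_0\psi(V_j)\le2h^{\kappa+2\delta}$. Moreover,
$$E_0(\Lambda_b^{1/2}\mid\mathcal N)=\prod_{j\in b}\big[1-\tfrac12E_0\{\psi(V_j)\mid\mathcal N\}\big].$$
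It follows that
$$E_0(\Lambda_b^{1/2}-1)^2\le\sum_{j\in b}E_0\psi(V_j)\le2h^\delta. \tag{6.5}$$

*Step 3: coverage under the prior.* Let $S$ be the random set of interior pairs $(x,\pm)$ with $D^\pm(x)<(1-\eta)w_\kappa^\pm(x)$. If $\kappa<1$, delete those for which $x$ is within $a_n$ of the end of a block. The band fails whenever a bump is planted at a member of $S$. Put
$$T_j=\int_S\pi_zL_z\,dU_j(z),\qquad Q_b=1-\prod_{j\in b}\Big(1-\frac{T_j}{1+V_j}\Big).$$
The coverage probability under the mixture is at most
$$E_0\prod_j(1+V_j-T_j)=E_0\prod_b\Lambda_b(1-Q_b)\le E_0\prod_b\{1-\min(\Lambda_b,1)Q_b\}. \tag{6.6}$$
The last step is where reach is used. It ensures that the pairs $(\Lambda_b,Q_b)$ are independent given $\mathcal N$. Both conditional expectations therefore factorize, and we compare the factors using $E_0(\Lambda_b\mid\mathcal N)=1$.

Call an interior pair $z$ *ordinary* if $\pi_zL_z\ge h^{1-\delta/2}$, its cell has $V_j\le1$, and its block has $\Lambda_b\ge1-h^{\delta/4}$. Since $\mathrm{var}_0\log L_z=O(H)$, Chebyshev's inequality and (6.5) show that this has probability $1-o(1)$, uniformly in $z$. Let $S'$ be the ordinary part of $S$, and $S_b'$ its part in block $b$. Measuring sets of pairs by total length, we have $|\mathcal S|\le|S'|+o_p(1)$.

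The density of $U_j$ is at least $(4Hh)^{-1}$. Hence
$$Q_b\ge1-\exp(-G|S_b'|),\qquad G=h^{-\delta/2}/(8H)\to\infty.$$
Suppose $|S'|>\eta/2$. If $\kappa=1$, the last product in (6.6) is at most $h^{\delta/4}+e^{-G\eta/2}$. If $\kappa<1$, then $|S_b'|\le2/B$ gives $Q_b\ge\frac14\min(B,G)|S_b'|$, so the product is at most $\exp\{-\eta\min(B,G)/16\}$.

Both bounds tend to zero. Honesty now gives $\alpha\le\mathrm{pr}_0(|S'|\le\eta/2)+o(1)$, which proves the theorem.

### 6.3. Proof of Theorem 2.2

For honesty, it suffices to show that for fixed $\epsilon>0$ and $M$, the coverage of $\mathcal F\{2(1+\epsilon)H\}$ tends to one uniformly on $\mathcal D_M$. A diagonal argument then supplies $\epsilon_n$. Write $G_m(x,\beta)$ for the sum in (2.3). It is concave in $\beta$ and vanishes at $\beta=0$.

*The case $\tau<\infty$.* With probability tending to one uniformly on $\mathcal D_M$, every interval of length $3h$ that meets $[0,1]$ contains at most $CH$ observations. We work on this event. For $\beta>0$,
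$$G_\mu(x,\beta)\le CH\log(1+\beta K_*)-\beta h\mu(x)(n-CH),$$
which is negative once $\beta$ exceeds a constant.

Suppose $l(\mu)(x)>2(1+\epsilon)H$. Multiply the maximizing $\beta$ by $(1+\epsilon/2)/(1+\epsilon)$. By concavity, $G_\mu(x,\beta)>(1+\epsilon/2)H$ for some $\beta$ in a fixed compact subset of $(-1/K_*,\infty)$.

On that subset, $G_\mu$ is Lipschitz in $(x/h,\beta)$ with constant $O(H)$. Indeed each observation in the window contributes $O(1)$ to the constant, and each other observation contributes $O(h)$. So $G_\mu>(1+\epsilon/4)H$ at some point of a nonrandom net of size $O(h^{-1})$. Since $E\exp G_\mu(x,\beta)=1$, this has probability $O(h^{\epsilon/4})$. Honesty follows.

On the same event, taking $\beta=-1/(2K_*)$ shows that $l(m)(x)>c$ for all $x$ once $m$ exceeds a constant. This bounds the maximal width.

Now fix $x$ and $y>0$, and let $m=yf_0(x)$. Under $f_0$, for each $\beta>-1/K_*$,
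$$\frac{G_m(x,\beta)}{nhf_0(x)}\to\int\log(1+\beta K)-\beta y\quad\text{in probability}.$$
Because $K$ is Lipschitz, $\int K/(1+\beta K)$ decreases from $\infty$ to 0 over this range of $\beta$. The limit therefore has an interior maximizer $\beta_y$, with maximum $\mathcal J(y)$ say. By concavity, $l(m)/\{2nhf_0(x)\}\to\mathcal J(y)$ in probability.

We have $\phi_1(r)+\beta Kr\ge\log(1+\beta K)$, with equality at $r=(1+\beta K)^{-1}$. Taking $\beta=\beta_y$ gives
$$\mathcal J(y)=\min\Big\{J_1(r):\int Kr=y\Big\}.$$
Thus $\mathcal J$ is convex, $\mathcal J(1)=0$, and $\{\mathcal J\le t\}$ has endpoints $1\pm e_0^\pm(t)$. The assertion about the margins follows.

*The case $\tau=\infty$.* We first record a bound that will be used again. If $F[x_0-2h,x_0+2h]\le Ch$, then
$$\mathrm{pr}\Big\{\sup_{|x-x_0|\le h/H}|(\hat f-\mu)(x)-(\hat f-\mu)(x_0)|>(nh)^{-1/2}\Big\}=O(h^2). \tag{6.7}$$
Each increment is a sum of terms of size $O\{(nhH)^{-1}\}$, with total variance $O\{(nhH^2)^{-1}\}$. By Bernstein's inequality it exceeds $\frac12(nh)^{-1/2}$ in absolute value with probability at most $2\exp(-C^{-1}H^{3/2})$. Apply this on a grid of mesh $h/n^2$, recalling that $\log n=O(H)$, and interpolate by the Lipschitz property. The same argument applies with $K^2$ in place of $K$, and to Poisson samples.

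Put $v(x)=hEK_1^2$, which is bounded away from zero and infinity on $\mathcal D_M$. Combine (6.7) with Bernstein's inequality on a grid of mesh $h/H$. With probability tending to one uniformly on $\mathcal D_M$, we obtain for all $x$
$$nh(\hat f-\mu)^2\le2(1+\epsilon/2)Hv,\qquad hn^{-1}\sum K_i^2=v+o(1).$$
For $m-\mu$ and $\beta$ of order $t_n^{1/2}$, Taylor expansion then gives
$$G_m(x,\beta)=nh\{\beta(\hat f-m)-\tfrac12\beta^2v\}+o(H).$$
By concavity the maximizer lies in this range, so $l(m)=nh(\hat f-m)^2/v+o(H)$ uniformly in $x$. This proves honesty and the bound on maximal width.

Under $f_0$ we have $v(x)\to k_2f_0(x)$ and $\hat f(x)-\mu_0(x)=o_p(t_n^{1/2})$ for fixed $x$. The assertion about the margins follows from (4.1).

### 6.4. Proof of Theorem 3.1 when $\tau<\infty$

In this section and the next we show that, for fixed tuning constants, the coverage tends to one uniformly in $F$. The same is then true of $\mathcal R$ if $m_n$ increases slowly enough. Since $\mathcal R$ is eventually contained in each of the enumerated bands, it suffices for the margins to find one suitable choice of constants for each $f_0$ and $\zeta$. The assertion about reach is immediate from the constructions.

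We condition on the pilot sample. An event is called *negligible* if its probability is $O(h^2)$, uniformly in $F$ and the pilot. A union of $O(H/h)$ such events may be ignored.

*Step 1: windows at which the band can fail.* Consider a block whose pilot means satisfy test 1, since otherwise it cannot pass. Put $\lambda_i=EW_i$. For window $j$ let $r_i=\lambda_{j+i}/\nu_j$ and
$$\Phi_j(\gamma)=\frac{\nu_j}{H}\sum_{|i|\le q}\phi_\gamma(r_i),\qquad \Delta_j=\sum_{|i|\le q}(\lambda_{j+i}-\nu_j)^2.$$

Suppose $\Phi_j(\gamma)<\gamma-\kappa+\eta$ for some $\gamma\in[1,2]$. For $x$ in bin $j$, define $r(u)=r_i$ when $x-hu$ lies in bin $j+i$. Then $J_\gamma(r)\le(\gamma-\kappa+\eta)\hat t$. The kernel varies by at most $C_K/q$ over a bin, so (6.1) gives
$$\Big|\mu(x)-g\int Kr\Big|\le gC_Kq^{-2}\sum_ir_i\le6gC_K(1+\hat t)/q.$$
Hence (3.1) contains $\mu(x)$. Failure therefore requires a quiet window with
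$$\Phi_j(\gamma)\ge\gamma-\kappa+\eta\quad\text{for all }\gamma\in[1,2]. \tag{6.8}$$

If some $r_i$ lies outside $[r_0,1/r_0]$, the event that the window is quiet is negligible, by Chernoff's bound and the choice of $r_0$. Let $\mathcal E$ be the set of remaining windows in the block that satisfy (6.8). All of them have $\Delta_j>1$ for large $n$.

For $j\in\mathcal E$, the ratio of true to pilot probabilities at a quiet count vector $y$ is
$$\exp\sum_i\{y_i\log r_i-\nu_j(r_i-1)\}=h^{\Phi_j(1)+o(1)}.$$
This bounds the probability that window $j$ is quiet. There are $h^{\kappa-1-o(1)}$ blocks, so we may ignore all those except the ones for which
$$\sum_{j\in\mathcal E}h^{\Phi_j(1)}\ge h^{1-\kappa+\epsilon}. \tag{6.9}$$
It remains to show that a block satisfying (6.9) passes with negligible probability.

*Step 2: consequences of passing.* If some $\lambda_i>2M_1H$, passing test 1 is negligible, so suppose otherwise. The statistic in test 2 has mean $\sum(\lambda_i-\nu_i)^2$. It is a sum of $s^2$ independent terms, each of whose moments is bounded by a power of $H$. By Rosenthal's inequality, a deviation of $sh^{-\epsilon}$ from the mean is negligible. We may thus assume
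$$\sum_j\Delta_j=O(sh^{-\epsilon}). \tag{6.10}$$

Fix a vector $y$ used in test 3, and put $b_j=\sum_i(y_i/\nu_j-1)(\lambda_{j+i}-\nu_j)$. Then $b_j=O(\Delta_j^{1/2})$ and $EA_j=P_j^{1/2}(1+b_j)$. When $\Delta_j\le1$, the ratio of true to pilot probabilities at $y$ is $\exp\{b_j+O(\Delta_j)\}$. Consequently
$$\begin{aligned}E(Y_j-A_j)&=O(\Delta_j),\quad EY_j^2=O(1)&&\text{if }\Delta_j\le1,\\ EA_j&=O(\Delta_j)&&\text{if }\Delta_j>1.\end{aligned} \tag{6.11}$$

The sum $\sum(A_j-EA_j)$ is a linear combination of the $W_i-\lambda_i$ with bounded coefficients. It exceeds $sh^{-\epsilon}$ with negligible probability.

For independent nonnegative variables, the inequality $e^{-v}\le1-v+v^2/2$ yields
$$\mathrm{pr}\Big\{\sum(EY_j-Y_j)>u\Big\}\le\exp\Big\{-u^2\Big/\Big(2\sum EY_j^2\Big)\Big\}.$$
Apply this with $u=sh^{-\epsilon}$ to the windows with $\Delta_j\le1$, separately in each residue class modulo $2q+1$. Together with (6.10) and (6.11), it shows that outside a negligible event, passing test 3 implies
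$$\sum_{j:\Delta_j>1}Y_j(y)=O(h^{-\kappa/2-\epsilon}). \tag{6.12}$$

*Step 3: a pattern that occurs too often.* Classify the windows of $\mathcal E$ by their residue modulo $2q+1$ and by the integer parts of $\nu_j$ and the $\lambda_{j+i}$. There are $h^{-o(1)}$ classes. By (6.9), some class has at least $h^{-v}$ members, where
$$v=\Phi(1)-(1-\kappa)-2\epsilon\ge6\epsilon.$$
Here $\nu$, $r_i$ and $\Phi$ refer to one fixed member of that class. Its windows are disjoint, and so have independent counts.

For $\gamma\in[1,2]$ take $y_i=\lfloor\nu r_i^\gamma\rfloor$, which is at most $M_1H$. By Stirling's formula, throughout the class the pilot and true probabilities of $y$ are $h^{I_0+o(1)}$ and $h^{I_1+o(1)}$ respectively, where
$$I_0=\gamma\Phi'(\gamma)-\Phi(\gamma),\qquad I_1=(\gamma-1)\Phi'(\gamma)-\Phi(\gamma)+\Phi(1).$$
Note that $I_1=0$ at $\gamma=1$. Choose the largest $\gamma\in[1,2]$ for which $I_1\le v-\epsilon$.

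The number of windows in the class that show $y$ has mean at least $h^{-(v-I_1)+o(1)}\ge h^{-\epsilon+o(1)}$. Outside a negligible event it exceeds half its mean, and then the left side of (6.12) is at least $h^{-\Theta+o(1)}$, where
$$\Theta=v-I_1+\tfrac12I_0.$$

If $\gamma=2$, then (6.8) and $\eta=8\epsilon$ give
$$\Theta=\tfrac12\Phi(2)-(1-\kappa)-2\epsilon\ge\tfrac12\kappa+2\epsilon.$$

If $\gamma<2$, then $\gamma>1$ and $I_1=v-\epsilon$. By (6.8),
$$(\gamma-1)\Phi'(\gamma)=\Phi(\gamma)-(1-\kappa)-3\epsilon\ge\gamma-1+5\epsilon.$$
Hence $\Phi'(\gamma)\ge1+5\epsilon$, and $I_0=\Phi'(\gamma)-(1-\kappa)-3\epsilon\ge\kappa+2\epsilon$. Again $\Theta\ge\frac12\kappa+2\epsilon$.

In both cases (6.12) is violated. This completes the proof of coverage.

*Step 4: the margins.* Let $F$ have density $f_0$. Given $q$, choose $M$ such that $M^{-1}<\tau f_0/q<M$ on $[0,1]$. Bernstein's inequality for the pilot counts and the Lipschitz condition give
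$$\max_i|\nu_i-\lambda_i|\le H^2s^{-1/2}$$
with probability tending to one. On this event every $\Delta_j$ is at most 1, and $\sum_j\Delta_j=O(sH^4)$ in each block.

By (6.11), the statistics in tests 2 and 3 have means $O(sH^4)$ and variances $O(s^2H^2)$. Only $O(H^{2q+1})$ vectors $y$ are tested. Chebyshev's inequality, together with Chernoff's bound for test 1, shows that each block passes with probability $1-o(1)$. Each window is quiet with probability $1-o(1)$.

Thus (3.1) is reported outside a set of measure $o_p(1)$. Moreover $g/f_0(x)$ and $\hat t/t(x)$ tend uniformly to one in probability. By (6.2), taking $\eta$ small and $q$ large gives the required margins.

### 6.5. Proof of Theorem 3.1 when $\tau=\infty$

Again condition on the pilot. Put
$$\xi_j=(\tilde f-\mu)(x_j)/\omega_j,\qquad \theta_j=(\mu-g)(x_j)/\omega_j,\qquad \sigma_j^2=E\hat\sigma_j^2,$$
so that $Z_j=\theta_j+\xi_j$. Since $nh/H\to\infty$, a block passes with negligible probability unless all its points satisfy
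$$F[x_j-2h,x_j+2h]\le6Mh,\qquad |\sigma_j^2-1|\le2\epsilon.$$
Assume these conditions.

Each observation contributes $O(t_n^{1/2})=o(1)$ to $H\xi_j$. Hence, for fixed $\beta$,
$$H^{-1}\log E\exp(2H\beta\xi_j)=\beta^2\sigma_j^2+o(1).$$
The Gärtner–Ellis theorem, applied along subsequences, gives
$$\mathrm{pr}(\pm\xi_j>y)=h^{y_+^2/\sigma_j^2+o(1)}, \tag{6.13}$$
uniformly in $F$, $j$, the pilot and bounded $y$. Here $y_+=\max(y,0)$.

Take $\epsilon<\eta/2$. By (6.7), apart from negligible events, (3.3) can fail only at a quiet point with $|\theta_j|>\rho+\eta$. By (6.13), a point with $|\theta_j|>3$ is quiet with negligible probability. Sort the other points of the block that have $|\theta_j|>\rho+\eta$ into $O(H)$ classes, according to $\lfloor H|\theta_j|\rfloor$.

The function
$$\Gamma(u)=u^2-(\kappa^{1/2}-u)_+^2-(1-\kappa)$$
is strictly increasing for $u>0$, and vanishes at $\rho$ by (3.2). Put $3\delta=\Gamma(\rho+\eta)$.

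Consider a class with $m$ members, whose least value of $|\theta_j|$ is $u$. If $\epsilon$ is small enough, (6.13) shows that each member is quiet with probability at most $h^{u^2-\delta/2}$. It also shows that each member violates test 3 with probability at least $h^{(\kappa^{1/2}-u)_+^2+\delta/2}$.

If $m\le h^{1-\kappa-u^2+\delta}$, the class contains a quiet point with probability at most $h^{1-\kappa+\delta/2}$. There are $O(H^2h^{\kappa-1})$ classes in all, so these contribute $o(1)$.

Otherwise, choose at least $m/(3H)$ members whose kernel windows are disjoint. They violate test 3 independently, and the expected number of violations is at least
$$h^{-\Gamma(u)+3\delta/2}/(3H)\ge h^{-\delta}.$$
The block then passes with negligible probability. This proves coverage.

Finally let $F$ have density $f_0$, and choose $M$ with $M^{-1}<f_0<M$ on $[0,1]$. Under condition (b), Bernstein's inequality and the usual bias bound give
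$$\sup_{[0,1]}|g-\mu_0|=O_p\{(t_n/\log H)^{1/2}+h^2(\log H)^4\}=o_p(t_n^{1/2}).$$
Hence $\theta_j\to0$ and $\sigma_j^2\to1$ uniformly, in probability. By (6.13) and a union bound, each block passes with probability $1-o(1)$. Each point is quiet with probability $1-o(1)$.

Outside a set of measure $o_p(1)$, both margins of (3.3) therefore equal
$$\{\rho+2\eta+o_p(1)\}\{2k_2f_0(x)t_n\}^{1/2}.$$
In view of (4.1), taking $\eta$ small completes the proof.
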